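\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=black]{hyperref}

\title[Centered permutations: all degrees and moments]
{Centered random permutation matrices: Weingarten asymptotics for all degrees $k\le N$ and the decay of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\Wg}{Wg}
\newcommand{\cWg}{\mathring{\Wg}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\begin{abstract}
We study the Weingarten function of centered random permutation matrices in $S_N$, introduced by Collins and Nagatsu, in every degree $k\le N$.
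We approximate it with relative error $O(N^{-1/5})$, uniformly in $k\le N$ and in the two partitions, and we give a necessary and sufficient condition for it to be equivalent to its fixed-degree leading term.
We then treat the centered moments themselves, allowing repeated and conflicting entries.
Their decay depends on the multiplicity $m$ of $1$ as a root of a polynomial that counts matchings of maximal weight.
For a fixed monomial with $m$ even, we find the exact order and the sign of the moment as $N\to\infty$.
For $m$ odd we prove an upper bound, and show that it can be attained and can also be beaten by any prescribed integer power of $N$.
\end{abstract}

\maketitle

\section{Introduction}

Trace methods for random regular graphs and random lifts \cite{Bor20}, \cite{BC19} rest on the fast decay of integrals such as
\begin{equation}\label{eq:moment}
\int_{g\in S_N}[g_{i_1j_1}]\cdots[g_{i_kj_k}]\,\d g,
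\qquad [g_{ij}]:=g_{ij}-\frac1N,
\end{equation}
where $g$ is a uniform $N\times N$ permutation matrix.
Collins and Nagatsu \cite{CN26} expressed \eqref{eq:moment} through a centered Weingarten function $\cWg_k(\sigma,\tau,N)$, indexed by two set partitions.
Their main results are a sign-respecting formula for this function and, as a consequence, its sign and its leading term for fixed $k$.
Their estimate is uniform when $k^3\ll N$ and $k-\#(\sigma\wedge\tau)$ is bounded.
They also exhibited two limitations: uniformity can fail without the second assumption, and the Weingarten sum for \eqref{eq:moment} can cancel, so that it misses the true order of the moment.

The closest later work is that of Cardin, Collins and Nagatsu \cite{CCN26}.
They extend the sign and the leading term to centered blocks of entries, which we do not consider here.
For a product of $r$ entries in distinct rows and columns, $d$ of them centered, their Theorem C gives a relative estimate when $48\max(d,1)r^2<N$.
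It also shows that $k=o(N^{1/3})$ is the exact range of validity of the leading term of $\cWg_k(0_k,0_k,N)$, and describes the transition when $k^3/N$ converges.
Their Theorem A compares \eqref{eq:moment} with Bernoulli moments, for entries in distinct rows and columns raised to powers at least two.

We prove the following.

(1) An asymptotic form of the sign-respecting formula that holds for all $k\le N$ and all $\sigma,\tau$, with relative error $O(N^{-1/5})$ (Theorem \ref{thm:all}).
When $\sigma\wedge\tau=0_k$, it consists of a single explicit term.

(2) The exact range of validity of the leading term, for all $\sigma,\tau$ and $2\le k\le N$ (Theorem \ref{thm:range}).
For an explicit quantity $\Theta(\sigma,\tau)$, the relative error tends to zero if and only if $\Theta=o(N)$, and it is then of order exactly $\Theta/N$.

(3) A sign and leading order theorem for the moments \eqref{eq:moment} themselves (Theorem \ref{thm:order}).
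We attach two integers $W,m\ge0$ to an arbitrary fixed monomial.
Its moment is $O(N^{-(k-W+\lceil m/2\rceil)})$.
If $m$ is even, this order is exact, and we determine the sign and the constant.
The absence of further cancellation comes from the Heilmann--Lieb theorem.
For every odd $m$, in contrast, any amount of further cancellation can occur (Theorem \ref{thm:odd}).

(4) A non-asymptotic bound with the exponent $k-W+m/2$, for $N\ge3$ and every monomial in at most $N$ distinct entries, whatever its degree (Theorem \ref{thm:bound}).

Several ingredients are classical.
Writing a sum over matchings as a gamma integral goes back to Joni--Rota \cite{JR80} and Godsil \cite{God81}.
The coefficients in (1) are values of Laguerre polynomials, whose asymptotics have a large literature (see \cite{Tem15}).
We need a relative error that survives a parity cancellation and holds up to $k=N$, and we obtain it directly by the saddle point method in Hayman's form \cite{Hay56}.
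Conflicting entries are also discussed in the last section of \cite{CCN26}. Our comparison is with Theorems A--C of that paper, and we claim no novelty for the expansion of a moment over matchings, nor for the case $m=0$ of (3), which follows from it at once.

Section \ref{sec:prelim} fixes the notations.
Sections \ref{sec:all} and \ref{sec:range} contain the results on the Weingarten function, and Sections \ref{sec:moments} and \ref{sec:odd} those on moments.
We end with examples in Section \ref{sec:examples}.

\section{Centered Permutation Matrices}\label{sec:prelim}

\subsection{Notations}
We write $\mathcal P(k)$ for the lattice of partitions of $[k]=\{1,\dots,k\}$, ordered by refinement, with minimum $0_k$ and maximum $1_k$.
The number of blocks of $\pi$ is $\#\pi$.
If $\pi\le\sigma$ and the blocks of $\sigma$ contain $s_1,s_2,\dots$ blocks of $\pi$, the M\"obius function is
\[
\mu(\pi,\sigma)=(-1)^{\#\pi-\#\sigma}\prod_i(s_i-1)!.
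\]
We put $(x)_n=x(x-1)\cdots(x-n+1)$ and $(-1)!!=1$, and $Z$ denotes a standard Gaussian variable.
Until the end of Section \ref{sec:range}, the positive constants $c,C$ and those implied by $O(\cdot)$ are absolute.

Let $k\le N$. By \cite[Theorem 3.1]{CN26}, the integral \eqref{eq:moment} is the sum of $\cWg_k(\sigma,\tau,N)$ over the partitions $\sigma,\tau$ such that $(i_l)$ is constant on the blocks of $\sigma$ and $(j_l)$ on those of $\tau$. Here
\begin{equation}\label{eq:def}
\cWg_k(\sigma,\tau,N)=\sum_{\pi\le\sigma\wedge\tau}\mu(\pi,\sigma)\mu(\pi,\tau)
\sum_{i=0}^d\binom di\frac{(-N)^{-i}}{(N)_{\#\pi-i}},
\end{equation}
and $d$ is the number of singleton blocks of $\sigma\vee\tau$.

\subsection{A family of coefficients}
Let $T$ have density $t^Ne^{-t}/N!$ on $(0,\infty)$, and put $X=N/T$. Then
\begin{equation}\label{eq:X}
\E X^l=\frac{N^l}{(N)_l}\qquad(0\le l\le N).
\end{equation}
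For integers $q,d\ge0$ with $q+d\le N$, define
\begin{equation}\label{eq:B}
B_d(q):=\frac{(N)_{q+d}}{N^q}\,\E X^q(X-1)^d
=\sum_{l=0}^d\binom dl(-1)^{d-l}N^l(N-q-l)_{d-l}.
\end{equation}
With this notation, \eqref{eq:def} becomes
\begin{equation}\label{eq:WgB}
\cWg_k(\sigma,\tau,N)=(-1)^{\#\sigma+\#\tau}\sum_{\pi\le\sigma\wedge\tau}
\frac{|\mu(\pi,\sigma)\mu(\pi,\tau)|}{N^d\,(N)_{\#\pi}}\,B_d(\#\pi-d).
\end{equation}
The function $f$ below is the classical generating function of the Laguerre polynomials $L_d^{(q-N-1)}(-N)$.
A generating function is also the tool used in \cite{CCN26} for the transition at $q=0$.

\begin{lemma}\label{lem:gf}
The number $B_d(q)/d!$ is the coefficient of $z^d$ in
\begin{equation}\label{eq:f}
f(z):=(1-z)^{N-q}e^{Nz/(1-z)}=\exp\Big(\sum_{j\ge1}\ell_jz^j\Big),
\quad \ell_j=\frac{N(j-1)+q}{j}.
\end{equation}
We have $B_1(0)=0$. If $(q,d)\ne(0,1)$, then $B_d(q)>0$, and if moreover $q+d<N$, then
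\begin{equation}\label{eq:ratio}
B_d(q)\le B_d(q+1)\le 3B_d(q).
\end{equation}
\end{lemma}

\begin{proof}
Expanding $f(z)=\sum_l (Nz)^l(1-z)^{N-q-l}/l!$ gives \eqref{eq:B}.
Positivity follows from
\begin{equation}\label{eq:ell}
\ell_1=q,\qquad N/2\le\ell_j\le N\quad(j\ge2).
\end{equation}
Write $f=\sum_j\beta_jz^j$. Replacing $q$ by $q+1$ divides $f$ by $1-z$, so $B_d(q+1)/d!=\beta_0+\dots+\beta_d$.
This gives the first inequality, and the case $d=0$.
For $d\ge1$, the identity $(1-z)^2f'=(q+(N-q)z)f$ yields, with $\beta_{-1}=0$,
\[
d\beta_d=(q+2d-2)\beta_{d-1}+(N-q-d+2)\beta_{d-2}\ge d\beta_{d-1}.
\]
Also $d\beta_d=\sum_jj\ell_j\beta_{d-j}\ge N(\beta_0+\dots+\beta_{d-2})$.
Hence $\beta_0+\dots+\beta_d\le(2+d/N)\beta_d\le3\beta_d$.
\end{proof}

In particular the terms of the sum in \eqref{eq:WgB} are nonnegative, which is the sign theorem of \cite{CN26}.

\section{Asymptotic behavior of Weingarten Functions in all degrees}\label{sec:all}

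We introduce two approximations of $B_d(q)$.
For $d\ge1$, let $y$ be the positive root of $Ny^2+qy=d$, and set
\[
u=\frac y{1+y},\qquad v=y(1+y)(2Ny+q),\qquad
B^{\mathrm S}_d(q)=\frac{d!\,\big(f(u)+(-1)^df(-u)\big)}{u^d\sqrt{2\pi v}}.
\]
For $d\ge0$, with $h_j=\E(q+\sqrt NZ)^j$ for $j\ge0$ and $h_j=0$ for $j<0$, set
\[
B^{\mathrm H}_d(q)=h_d+\tfrac23N\,(d)_3\,h_{d-3}.
\]
Let $\widehat B_d(q)$ be $B^{\mathrm H}_d(q)$ if $d\le N^{1/5}$, and $B^{\mathrm S}_d(q)$ otherwise.

\begin{theorem}\label{thm:all}
Uniformly in $q,d\ge0$ with $q+d\le N$,
\begin{align}
B_d(q)&=B_d^{\mathrm S}(q)\big(1+O(1/d)\big)&&\text{if }d\ge1,\label{eq:saddle}\\
B_d(q)&=B_d^{\mathrm H}(q)\big(1+O(\sqrt{d^3/N})\big)&&\text{if }d^3\le N.\label{eq:hermite}
\end{align}
Consequently, uniformly in $1\le k\le N$ and $\sigma,\tau\in\mathcal P(k)$,
\begin{equation}\label{eq:all}
\cWg_k(\sigma,\tau,N)=\big(1+O(N^{-1/5})\big)\sum_{\pi\le\sigma\wedge\tau}
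\frac{\mu(\pi,\sigma)\mu(\pi,\tau)}{N^d\,(N)_{\#\pi}}\,\widehat B_d(\#\pi-d).
\end{equation}
\end{theorem}

We first record the case of $a_k(N):=\cWg_k(0_k,0_k,N)$, the basic quantity of \cite{CN26}. It is obtained by taking $q=0$ and $d=k$ in \eqref{eq:saddle}.

\begin{corollary}
For $2\le k\le N$ and $y=\sqrt{k/N}$,
\[
a_k(N)=\frac{k!\,(1+y)^{k-N}e^{Ny}}{(Ny)^k\,(N)_k\sqrt{4\pi k(1+y)}}
\big(1+(-1)^ke^{-2\omega}\big)\big(1+O(1/k)\big),
\]
where $2\omega=N\big(y+\frac y{1+2y}-\log(1+2y)\big)$.
\end{corollary}

For $k=o(N)$ we have $\omega\sim\frac23\sqrt{k^3/N}$, the parameter of the transition found in \cite{CCN26}.
At the other end of the range, the formula gives $a_N(N)\sim1/(2\,N!)$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Since \eqref{eq:WgB} has no cancellation, \eqref{eq:all} follows from \eqref{eq:saddle} and \eqref{eq:hermite}.

(i) We prove \eqref{eq:saddle}.
Note that $y\le\sqrt{d/N}\le1$, so $u\le1/2$. Put
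\[
\lambda_j=\ell_ju^j,\qquad \Omega(\theta)=\sum_{j\text{ odd}}\lambda_je^{ij\theta},\qquad\omega=\Omega(0).
\]
Applying $u\,\partial_u$ once and twice to $\log f(u)$ gives $\sum j\lambda_j=d$ and $\sum j^2\lambda_j=v$.
By \eqref{eq:ell} and $u\le1/2$,
\begin{equation}\label{eq:lambda}
\begin{gathered}
\lambda_1+\lambda_2\le d\le v\le\sum_jj^4\lambda_j\le C(\lambda_1+\lambda_2),\\
\sum_{j\text{ odd}}j^2\lambda_j\le C(\lambda_1+\lambda_3)\le C\omega.
\end{gathered}
\end{equation}
Let $\varphi(\theta)=f(ue^{i\theta})/f(u)$.
We apply Cauchy's formula on $|z|=u$ and group opposite points:
\begin{equation}\label{eq:cauchy}
\frac{u^dB_d(q)}{d!\,f(u)}=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-id\theta}\varphi(\theta)R(\theta)\,\d\theta,
\end{equation}
where
\[
R(\theta)=1+(-1)^d\frac{\varphi(\theta+\pi)}{\varphi(\theta)}=1+(-1)^de^{-2\Omega(\theta)}.
\]
For odd $d$ the number $R(0)$ may be small, so all errors must be measured against it. We have $R(0)\ge\frac12\min(\omega,1)$.

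By Taylor's formula and \eqref{eq:lambda}, $e^{-id\theta}\varphi(\theta)=e^{-v\theta^2/2+\psi(\theta)}$, where
\[
\psi(\theta)=-i\alpha\theta^3+O(d\theta^4),\qquad\alpha=\tfrac16\sum_j j^3\lambda_j=O(d).
\]
By \eqref{eq:lambda} again, there is an absolute $\theta_0\in(0,1)$ such that $|\psi(\theta)|\le d\theta^2/4$ and $\operatorname{Re}\Omega(\theta)\ge\omega/2$ for $|\theta|\le\theta_0$.
On this interval,
\[
|R'|+|R''|\le C(\omega+\omega^2)e^{-\omega}\le CR(0).
\]
There the integrand of \eqref{eq:cauchy}, divided by $R(0)$, is therefore
\[
e^{-v\theta^2/2}\Big(1+\frac{R'(0)}{R(0)}\theta-i\alpha\theta^3\Big)
+O\big((\theta^2+d\theta^4+d^2\theta^6)e^{-d\theta^2/4}\big).
\]
The odd terms integrate to zero, and the integral over $[-\theta_0,\theta_0]$ equals $\sqrt{2\pi/v}+O(d^{-3/2})$.

For $\theta_0\le|\theta|\le\pi/2$, both $|\varphi(\theta)|$ and $|\varphi(\theta+\pi)|$ are at most
\[
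\exp\big(-\lambda_1(1-\cos\theta)-\lambda_2(1-\cos2\theta)\big)\le e^{-cd}.
\]
If $\omega\ge1$, this gives $|\varphi R|\le4R(0)e^{-cd}$.
If $\omega<1$, then $|R(\theta)-R(0)|\le C\omega$, and again $|\varphi R|\le CR(0)e^{-cd}$.
Thus \eqref{eq:cauchy} equals $R(0)(2\pi v)^{-1/2}(1+O(1/d))$.
As $R(0)f(u)=f(u)+(-1)^df(-u)$, this is \eqref{eq:saddle}.

(ii) We prove \eqref{eq:hermite}. It is an equality for $d\le1$, so let $d\ge2$. Put
\[
\varepsilon=\sqrt{d^3/N}\le1,\qquad\rho=\min(\sqrt{d/N},\,d/q)\le1/2,
\]
with $d/0=\infty$. Then $q\rho^2$, $N\rho^3$ and $\rho^2$ are at most $\varepsilon$.
The numbers $t_j=h_j/j!$ are the coefficients of $e^{qz+Nz^2/2}$, so $jt_j=qt_{j-1}+Nt_{j-2}$. Hence
\begin{equation}\label{eq:t}
qt_{j-1}\le dt_j,\qquad t_{j-2}\le\rho^2t_j\qquad(j\le d).
\end{equation}
We have $B_d(q)/d!=\sum_lJ_lt_{d-l}$, where
\[
J(z)=\sum_lJ_lz^l=\exp\Big(\frac q2z^2+\sum_{j\ge3}\ell_jz^j\Big).
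\]
Here $J_l\ge0$, $J_1=0$, $J_3=\ell_3$ and $J(\rho)=1+O(\varepsilon)$.
By \eqref{eq:t}, the sum over even $l$ lies between $t_d$ and $J(\rho)t_d$.
The sum over odd $l$ is at least $\ell_3t_{d-3}$, and at most
\[
\frac{J(\rho)-J(-\rho)}{2\rho^3}\,t_{d-3}
\le J(\rho)\sum_{j\ge3\text{ odd}}\ell_j\rho^{j-3}\,t_{d-3}
=\ell_3t_{d-3}(1+O(\varepsilon)),
\]
where we used $1-e^{-2x}\le2x$.
Finally $\ell_3=\frac23N+\frac q3$, and $qt_{d-3}\le d\rho^2t_d\le\varepsilon t_d$ by \eqref{eq:t}.
So $B_d(q)/d!=(t_d+\frac23Nt_{d-3})(1+O(\varepsilon))$, as claimed.
\end{proof}

\section{The exact range of the uniform bound}\label{sec:range}

Let $\kappa=\sigma\wedge\tau$ and $r=\#\kappa$.
The leading term computed in \cite[Proposition 4.1]{CN26} is
\[
\widetilde{\cWg}_k(\sigma,\tau,N)=\mu(\kappa,\sigma)\mu(\kappa,\tau)\,N^{-r-d}\,\widetilde B_d(r-d),
\]
where
\[
\widetilde B_d(q)=
\begin{cases}
(d-1)!!\,N^{d/2}&\text{if $d$ is even},\\
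d!!\,\big(q+\frac23(d-1)\big)N^{(d-1)/2}&\text{if $d$ is odd}.
\end{cases}
\]
For a block $V$ of $\kappa$, let $s_V$ be the number of blocks of $\kappa$ in the block of $\sigma$ that contains $V$, and define $t_V$ in the same way from $\tau$. Put
\[
\Sigma=\sum_{V\in\kappa}(2^{|V|-1}-1)\,s_Vt_V,\qquad
\Theta=\Theta(\sigma,\tau)=(d+1)r^2+\Sigma.
\]

\begin{theorem}\label{thm:range}
For all $2\le k\le N$ and $\sigma,\tau\in\mathcal P(k)$, the ratio $\mathcal R=\cWg_k(\sigma,\tau,N)/\widetilde{\cWg}_k(\sigma,\tau,N)$ satisfies
\[
\mathcal R\ge1+c\,\frac\Theta N.
\]
If $\Theta\le N/400$, then also $\mathcal R\le1+C\Theta/N$.
In particular, along any sequence of such data, $\mathcal R\to1$ if and only if $\Theta/N\to0$.
\end{theorem}

For $\sigma=\tau=0_k$ the condition is $k^3=o(N)$, as in \cite{CCN26}.
For $\sigma=\tau=1_k$ it is $2^k=o(N)$, so the obstruction found in \cite[Section 6]{CN26} is the only one in that case.

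We need two lemmas. The upper bound of the first is essentially contained in \cite[Theorem C]{CCN26}; we prove it together with the matching lower bound.

\begin{lemma}\label{lem:lead}
Let $r=q+d\le N$ and $(q,d)\ne(0,1)$.
Then $B_d(q)/\widetilde B_d(q)-1$ is nonnegative. It is at least $c\,dr^2/N$ if $d\ge8$, and at most $C\,dr^2/N$ if $dr^2\le N$.
\end{lemma}

\begin{proof}
For $d\le1$ we have $B_d=\widetilde B_d$. Let $d=2n+e\ge2$ with $e\in\{0,1\}$, and write
\[
K(z)=\sum_lK_lz^l=f(z)e^{-Nz^2/2}=\exp\Big(qz+\frac q2z^2+\sum_{j\ge3}\ell_jz^j\Big).
\]
Extracting the coefficient of $z^d$ in $K(z)e^{Nz^2/2}$ gives $B_d(q)/\widetilde B_d(q)=U/U_0$, where
\[
U=\sum_{i=0}^nK_{2i+e}\,(n)_i\,(2/N)^i,\qquad U_0=(q+4n/3)^e.
\]
Note that $r^e/3\le U_0\le r^e$.
The number $U_0$ is the contribution to $U$ of the part $1+qz+\frac23Nz^3$ of $K$.
The rest of $K$ has nonnegative coefficients, so $U\ge U_0$.
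If $d\ge8$, the inequalities
\[
K_2\ge q^2/2,\quad K_6\ge\ell_3^2/2,\quad K_3-\tfrac23N\ge q^3/6,\quad K_9\ge\ell_3^3/6
\]
give $U-U_0\ge c\,(dq^{2+e}+d^{3+e})/N$, which proves the lower bound.

Suppose now that $\varepsilon:=dr^2/N\le1$, and put $\rho=\sqrt{d/N}\le1/2$, so that $\varepsilon=(r\rho)^2$.
The even and odd parts of $\log K$, evaluated at $\rho$, are
\[
A_0=O(r\rho^2),\qquad A_1=q\rho+\tfrac23N\rho^3+O(r\rho^3)=O(r\rho).
\]
Since $(n)_i(2/N)^i\le\rho^{2i}$, for $e=0$ we get $U-U_0\le\exp(A_0)\cosh A_1-1=O(\varepsilon)$.
For $e=1$ we get
\[
U-U_0\le\rho^{-1}\big(\exp(A_0)\sinh A_1-q\rho-\tfrac23N\rho^3\big)=O(r\varepsilon).\qedhere
\]
\end{proof}

Let $\gamma_j$ be the sum of $|\mu(\pi,\sigma)\mu(\pi,\tau)|$ over $\pi\le\kappa$ with $\#\pi=r+j$, divided by $|\mu(\kappa,\sigma)\mu(\kappa,\tau)|$.

\begin{lemma}\label{lem:mobius}
We have $\gamma_0=1$ and $\gamma_1=\Sigma$. If $x\ge0$ and $33\Sigma x<1$, then $\sum_j\gamma_jx^j\le(1-33\Sigma x)^{-1}$.
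\end{lemma}

\begin{proof}
Suppose that $\pi$ cuts each $V\in\kappa$ into $j_V+1$ blocks.
Consider a block of $\sigma$ made of $s$ blocks $V$, and let $J$ be the sum of their $j_V$.
It contributes to $|\mu(\pi,\sigma)/\mu(\kappa,\sigma)|$ the factor $s(s+1)\cdots(s+J-1)$.
This gives $\gamma_1=\Sigma$.
By the convexity of $x\log(1+x)$, the factor is at most
\[
s^J(1+J/s)^J\le\prod_V\big(s(1+j_V)\big)^{j_V}.
\]
The same holds for $\tau$. With $S(n,j)$ the Stirling numbers of the second kind, we obtain
\[
\sum_j\gamma_jx^j\le\prod_{V\in\kappa}\ \sum_{j=0}^{|V|-1}S(|V|,j+1)\,(j+1)^{2j}\,(s_Vt_Vx)^j.
\]
Let $1\le j\le n-1$. From $S(n,j+1)\le(j+1)^n/(j+1)!$ and $(j+1)^{j+1}/(j+1)!\le e^j$,
\[
S(n,j+1)(j+1)^{2j}\le e^j(j+1)^{n-1+j}\le(6e\,2^{n-1})^j\le\big(33(2^{n-1}-1)\big)^j.
\]
The middle inequality uses $j+1\le\min(2^j,6)$ for $j\le5$, and $(j+1)^2\le2^j$ for $j\ge6$.
It remains to sum the geometric series and to use $\prod(1-x_V)\ge1-\sum x_V$ for $x_V\in[0,1]$.
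\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
As $k\ge2$, we have $(r-d,d)\ne(0,1)$.
Put $H_p=B_d(p-d)/(N)_p$. By \eqref{eq:WgB},
\[
\mathcal R=\frac{N^r}{(N)_r}\cdot\frac{B_d(r-d)}{\widetilde B_d(r-d)}\cdot\sum_{j=0}^{k-r}\gamma_j\frac{H_{r+j}}{H_r},
\]
and by \eqref{eq:ratio}, $1/N\le H_{p+1}/H_p\le3/(N-p)$ for $r\le p<k$.
Each of the three factors is at least $1$, and the two lemmas give
\[
N(\mathcal R-1)\ge\tfrac12r(r-1)+c\,dr^2\,\mathbf 1_{d\ge8}+\Sigma.
\]
If $r\ge2$, the right-hand side is at least a constant times $\Theta$.
This is also true if $r=1$, because then $d=0$ and $\Sigma\ge1$.

Assume $\Theta\le N/400$. The first two factors are $1+O(\Theta/N)$.
Moreover $k\le r+\Sigma\le N/2$, so $H_{p+1}/H_p\le6/N$.
By Lemma \ref{lem:mobius}, the third factor is at most $(1-198\Sigma/N)^{-1}=1+O(\Theta/N)$.
\end{proof}

\section{Sign and decay of centered moments}\label{sec:moments}

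\subsection{Matchings of maximal weight}
A \emph{pattern} $G$ is a finite set $E$ of positions $e=(i,j)$, with multiplicities $p_e\ge1$.
We view $E$ as the edge set of a bipartite graph on rows and columns.
For $N\ge2$ with $E\subset[N]^2$, put
\[
M_G(N)=\int_{g\in S_N}\prod_{e\in E}[g_e]^{p_e}\,\d g,\qquad k=\sum_ep_e.
\]
Every integral \eqref{eq:moment} is of this form.
A \emph{matching} is a subset $S\subset E$, possibly empty, whose elements lie in distinct rows and distinct columns.
Its \emph{weight} is $w(S)=\sum_{e\in S}(p_e-1)$.
Let $W$ be the maximal weight of a matching, and define $m\ge0$ and the polynomial $Q$ by
\begin{equation}\label{eq:P}
P_G(x):=\sum_{S:\,w(S)=W}(-x)^{|S|}=(1-x)^mQ(x),\qquad Q(1)\ne0.
\end{equation}
Here and below, $S$ runs over matchings.

\begin{theorem}\label{thm:order}
Let $G$ be a fixed pattern. As $N\to\infty$,
\[
M_G(N)=O\big(N^{-(k-W+\lceil m/2\rceil)}\big).
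\]
If $m$ is even, then
\begin{equation}\label{eq:even}
M_G(N)=(-1)^{k-W}Q(1)\,C_G\,N^{-(k-W+m/2)}\big(1+O(N^{-1})\big),
\end{equation}
where
\[
C_G=\E\prod_{l=1}^{m/2}(Z^2+\xi_l)\ge(m-1)!!
\]
and the numbers $\xi_l\ge0$ are given by Lemma \ref{lem:newton} below.
If all $p_e$ equal $1$, then $C_G=(m-1)!!$.
\end{theorem}

The difficulty is that matchings of non-maximal weight can contribute at order $N^{-(k-W+m/2)}$, and a priori at larger orders as well. We collect all of them in the polynomial
\[
\Phi_G(x,\delta)=\sum_S(-x)^{|S|}\,\delta^{W-w(S)}\prod_{e\in S}(1+\delta+\dots+\delta^{p_e-1}),
\]
which satisfies $\Phi_G(x,0)=P_G(x)$.

\begin{lemma}\label{lem:integral}
We have
\[
M_G(N)=(-N)^{-k}(1-N)^W\,\E\,\Phi_G\Big(X,\frac1{1-N}\Big).
\]
\end{lemma}

\begin{proof}
Let $\delta=1/(1-N)$. Checking the two values $g_e=0,1$ shows that
\[
[g_e]^p=(-N)^{-p}\big(1-Ng_e\,\delta^{1-p}(1+\delta+\dots+\delta^{p-1})\big).
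\]
Expand the product over $e$. For $A\subset E$, the integral of $\prod_{e\in A}Ng_e$ vanishes unless $A$ is a matching, and then it equals $N^{|A|}/(N)_{|A|}=\E X^{|A|}$.
\end{proof}

We use the Heilmann--Lieb theorem \cite{HL72} in the following form: for a finite graph with edge weights $z_e\ge0$, the polynomial $\sum_S(-x)^{|S|}\prod_{e\in S}z_e$ has only real zeros.
Thus $\Phi_G(\cdot,\delta)$ has only real zeros when $\delta>0$.
Our value $\delta=1/(1-N)$ is negative, but this property constrains the coefficients in
\[
\Phi_G(1+y,\delta)=\sum_{i,j\ge0}\phi_{ij}\,y^i\delta^j.
\]
The Newton polygon argument below is a standard one for families of real-rooted polynomials; compare the multiplicity lemma of \cite{AKLM98}.

\begin{lemma}\label{lem:newton}
We have $\phi_{ij}=0$ whenever $i+2j<m$. If $m$ is even, there are $\xi_1,\dots,\xi_{m/2}\ge0$ such that
\[
\sum_{i+2j=m}\phi_{ij}\,y^i\delta^j=Q(1)\prod_{l=1}^{m/2}(y^2-\xi_l\delta).
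\]
\end{lemma}

\begin{proof}
By \eqref{eq:P}, $\phi_{i0}=0$ for $i<m$, and $\phi_{m0}=(-1)^mQ(1)\ne0$.
Let $\chi>0$ be the minimum of $1/2$ and of the numbers $j/(m-i)$ with $i<m$ and $\phi_{ij}\ne0$.
As $\delta\downarrow0$, we have coefficientwise
\[
\delta^{-\chi m}\Phi_G(1+\delta^\chi y,\delta)\longrightarrow L(y):=\sum_{j=\chi(m-i)}\phi_{ij}\,y^i.
\]
The polynomial $L$ has degree $m$, and its zeros are real by Hurwitz's theorem.

Suppose that $\chi<1/2$. Then $L$ is not a monomial.
Neither $\chi$ nor $2\chi$ is an integer, so the coefficients of $y^{m-1}$ and $y^{m-2}$ in $L$ vanish.
The sum of the squares of the zeros of $L$ is then $0$. Being real, they all vanish, a contradiction.

Hence $\chi=1/2$, which is the first assertion.
If $m$ is even, $L$ is an even polynomial with real zeros, so $L(y)=Q(1)\prod_l(y^2-\xi_l)$ with $\xi_l\ge0$.
The second assertion follows by homogeneity.
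\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We have $\E(X-1)^i=B_i(0)/(N)_i$.
By Lemma \ref{lem:lead} and $B_1(0)=0$, this is $O(N^{-\lceil i/2\rceil})$ for fixed $i$, and it equals $N^{-i/2}\,\E Z^i\,(1+O(N^{-1}))$ for even $i$.
With $\delta=1/(1-N)$, the term $\phi_{ij}\delta^j\,\E(X-1)^i$ is thus $O(N^{-\lceil(i+2j)/2\rceil})$.
Lemmas \ref{lem:integral} and \ref{lem:newton} give the upper bound.
For even $m$, we get
\[
N^{m/2}\,\E\,\Phi_G(X,\delta)=\sum_{i+2j=m}\phi_{ij}(-1)^j\,\E Z^i+O(N^{-1})=Q(1)C_G+O(N^{-1}),
\]
which proves \eqref{eq:even}.
If all $p_e$ equal $1$, then $\Phi_G$ does not depend on $\delta$, so all $\xi_l$ vanish.
\end{proof}

\subsection{A uniform estimate}
Let $a=|E|$, and let $b$ be the number of elements of $E$ that share a row or a column with another one.

\begin{theorem}\label{thm:bound}
Let $N\ge3$, $E\subset[N]^2$ and $1\le a\le N$. For arbitrary multiplicities,
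\[
|M_G(N)|\le6\cdot5^b\,\frac{N^a}{(N)_a}\,N^{-(k-W)}\Big(\frac{2a}N+\sqrt{\frac mN}\Big)^m.
\]
\end{theorem}

\begin{proof}
Let $\delta=1/(1-N)\in[-\frac12,0)$. For $x>0$, put $\rho=\max(|x-1|,\sqrt{2|\delta|})$. We first show that
\begin{equation}\label{eq:pointwise}
|\Phi_G(x,\delta)|\le5^b\rho^m\max(1,x)^{a-m}.
\end{equation}
Under vertex-disjoint unions, $\Phi_G$ is multiplicative and $a,b,m$ are additive. So it suffices to treat a single edge, and a pattern with $a=b$.

A single edge with $p=1$ has $\Phi_G=1-x$ and $m=1$.
A single edge with $p\ge2$ has $m=0$ and $\Phi_G=\delta^{p-1}-x(1+\dots+\delta^{p-1})$.
The values of this affine function at $0$ and $1$, and its slope, lie in $[-1,1]$, so $|\Phi_G|\le\max(1,x)$.

Let $a=b$. If $x\le2$, then $\rho\le1$.
The polynomial $z\mapsto\Phi_G(1+z(x-1),z^2\delta)$ is bounded by $\sum_S4^{|S|}\le5^b$ on $|z|\le1/\rho$.
By Lemma \ref{lem:newton}, it vanishes to order at least $m$ at $0$.
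Schwarz's lemma bounds its value at $z=1$ by $5^b\rho^m$.
If $x>2$, then $|\Phi_G|\le(1+2x)^b\le5^b(x/2)^b$, while $x/2\le\rho$ and $m\le b$. This proves \eqref{eq:pointwise}.

Put $\eta=2a/N+\sqrt{m/N}$. We claim that, for $0\le q\le a-m$,
\begin{equation}\label{eq:abs}
\E X^q|X-1|^m\le\frac{N^a}{(N)_a}\,\eta^m.
\end{equation}
For $m=0$ this follows from \eqref{eq:X}. Let $m\ge1$.
The left-hand side equals $N^q\,\E|N-T'|^m/(N)_{q+m}$, where $T'$ has density $t^{n-1}e^{-t}/(n-1)!$ and $n=N-q-m+1$.
Integration by parts shows that the central moments of $T'$ satisfy $\nu_{j+1}=j(\nu_j+n\nu_{j-1})$.
By induction, $0\le\nu_j\le(m+\sqrt{mn})^j$ for $j\le m+1$.
One of $m$ and $m+1$ is even, so $\|T'-n\|_{L^m}\le m+\sqrt{mN}$.
Therefore $\|N-T'\|_{L^m}\le N\eta$, and \eqref{eq:abs} follows.

Finally, $(2|\delta|)^{m/2}\le(3/N)^{m/2}\le2\eta^m$. By \eqref{eq:pointwise}, \eqref{eq:abs} and \eqref{eq:X},
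\[
\E|\Phi_G(X,\delta)|\le5^b\,\E\big[(1+X^{a-m})(|X-1|^m+2\eta^m)\big]\le6\cdot5^b\frac{N^a}{(N)_a}\,\eta^m.
\]
Lemma \ref{lem:integral} concludes the proof.
\end{proof}

\begin{remark}
Bordenave's estimate \cite[Proposition 11]{Bor20}, stated there for a random perfect matching of $N$ points, has the form $C\,2^{b'}N^{-a}(3k/\sqrt N)^{a_1}$ for $k\le\sqrt N$.
Here $a_1$ counts the isolated edges of multiplicity one, and $b'$ the other edges of multiplicity one.
We always have $k-W\ge a$ and $m\ge a_1$, and both inequalities can be strict.
Theorem \ref{thm:bound} has no restriction on $k$, and its exponent is optimal for every pattern with $m$ even.
On the other hand, its factor $5^b$ can be larger than $2^{b'}$.
\end{remark}

\section{Cancellations for odd multiplicity}\label{sec:odd}

The parity assumption in \eqref{eq:even} cannot be removed. For odd $m$, every order allowed by Theorem \ref{thm:order} occurs.

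\begin{theorem}\label{thm:odd}
Let $m\ge1$ be odd and let $j\ge(m+1)/2$ be an integer.
There is a forest $G$, with all $p_e=1$ and with this value of $m$, such that $N^{k+j}M_G(N)$ has a finite nonzero limit.
\end{theorem}

For $t>0$, put $y=1/t-1$, and define $s\in\mathbb R$ by $s^2/2=t-1-\log t$, with $s$ of the same sign as $y$.
Near $0$, $y=y(s)=s+\frac23s^2+\cdots$ is a convergent series with rational coefficients.
For a forest $F$ with all multiplicities one and $P_F(1)\ne0$, put
\[
\Lambda_F(s)=\log\frac{P_F(1+y(s))}{P_F(1)}.
\]

\begin{lemma}\label{lem:forest}
For every $n\ge1$, the coefficients of $s,s^3,\dots,s^{2n-1}$ in $\Lambda_F$ can be given any prescribed rational values by a suitable choice of $F$.
\end{lemma}

\begin{proof}
Let $\Gamma\subset\mathbb Q^n$ be the set of attainable vectors.
It contains $0$, by the empty forest, and it is closed under addition, by disjoint union.

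For an integer $\Delta\ne0$ and a large integer $h$, consider the tree whose root is adjacent to $h$ leaves and to $\alpha=2h-2-\Delta\ge1$ further vertices, each of which carries three leaves.
Its polynomial is
\[
(1-3x)^{\alpha-1}\big((1-3x)(1-hx)-\alpha x\big).
\]
The last factor equals $\Delta$ at $x=1$, and
\[
\Lambda_F=(2h-3-\Delta)\log\Big(1+\frac32y\Big)+\log\Big(1+\frac{\Delta-1}\Delta\,y+\frac{3h}\Delta\,y(1+y)\Big).
\]
For odd $i\ge3$, the coefficient of $s^i$ is a polynomial in $h$ with leading term $(3h/\Delta)^i/i$.
The coefficient of $s$ is affine in $h$ with slope $3+3/\Delta$. It equals $-1$ for $\Delta=-1$, and $6h-6$ for $\Delta=1$.

Taking $\Delta=\pm1$ and $h\to\infty$, and looking at the last coordinate on which it depends, we see that every nonzero linear form takes a negative value on $\Gamma$.
Hence the convex cone generated by $\Gamma$ is $\mathbb R^n$.
For $v\in\Gamma$, Carath\'eodory's theorem writes $-v$ as a nonnegative combination of linearly independent elements of $\Gamma$, whose coefficients are then rational.
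So $-lv\in\Gamma$ for some integer $l\ge1$, and $-v=-lv+(l-1)v\in\Gamma$.
Thus $\Gamma$ is a group.

We may therefore take the $i$-th finite difference in $h$, for odd $i\le2n-1$.
It is an element of $\Gamma$ whose coordinates below $s^i$ vanish.
Its coordinate at $s^i$ is $(i-1)!\,(3/\Delta)^i$ if $i\ge3$, and $3+3/\Delta$ if $i=1$.
In both cases, these numbers generate the additive group $\mathbb Q$ as $\Delta$ varies.
Adjusting the coordinates in increasing order gives $\Gamma=\mathbb Q^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
Let $G$ be the disjoint union of $m$ single edges and a forest $F$ with $P_F(1)\ne0$. Then $W=0$ and $\Phi_G=(1-x)^mP_F(x)$.
In Lemma \ref{lem:integral} substitute $T=Nt$, and note that $|\d t/\d s|=s/y$. This gives
\[
M_G(N)=-(-N)^{-k}P_F(1)\,\frac{N^{N+1}e^{-N}}{N!}\int_{\mathbb R}s^m\,\Psi(s)\,e^{-Ns^2/2}\,\d s,
\]
where $\Psi(s)=(y/s)^{m-1}P_F(1+y)/P_F(1)$. The integral converges absolutely for large $N$.

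Near $0$ we have $\log\Psi=(m-1)\log(y/s)+\Lambda_F$.
By Lemma \ref{lem:forest}, we can choose $F$ so that the odd part of $\log\Psi$ is $s^{2j-m}+O(s^{2j-m+2})$.
As $\Psi(0)=1$, the same holds for the odd part of $\Psi$.
Since $m$ is odd, the even part of $s^m\Psi(s)$ is $s^{2j}+O(s^{2j+2})$.
Laplace's method and Stirling's formula now yield
\[
N^{k+j}M_G(N)\longrightarrow(-1)^{k+1}P_F(1)\,(2j-1)!!\ne0.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
For $[g_{11}]^2[g_{12}]^2[g_{13}][g_{14}]$, the Weingarten estimates in \cite[Example 7.2]{CN26} give only $O(N^{-4})$.
Here $k=6$, $W=1$ and $P_G=-2x$. Theorem \ref{thm:order} gives the true leading term $2N^{-5}$.
\end{example}

\begin{example}
Singletons are not the only source of decay.
The monomial $\prod_{i=1}^n[g_{ii}][g_{n+1,i}]$ has a connected graph, and $P_G=(1-x)^{n-1}(1-(n+1)x)$.
For odd $n$,
\[
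M_G(N)\sim-\,n!!\;N^{-2n-(n-1)/2},
\]
whereas counting distinct entries and singletons only gives $O(N^{-2n})$.
\end{example}

\begin{example}
Matchings of non-maximal weight can affect the leading constant.
For $[g_{11}][g_{12}][g_{22}]^2[g_{23}][g_{33}]$ we find
\[
\Phi_G=-x(1+\delta)(1-x)^2+\delta(1-2x)^2.
\]
So $W=1$, $m=2$, $Q(1)=-1$, $\xi_1=1$ and $C_G=2$.
This agrees with the exact value $(2N+5)/(N^6(N-1))$ given by Lemma \ref{lem:integral}.
\end{example}

\begin{example}
For $[g_{11}][g_{12}][g_{21}][g_{22}][g_{33}]$ we have $P_G=(1-x)(2(x-1)^2-1)$ and $m=1$.
The moment equals $8/(N^5(N-1)(N-2))$, one power of $N$ below the bound of Theorem \ref{thm:order}.
This is a small instance of the cancellation studied in Section \ref{sec:odd}.
\end{example}

\begin{thebibliography}{AKLM98}

\bibitem[AKLM98]{AKLM98}
D. Alekseevsky, A. Kriegl, M. Losik and P. W. Michor,
\emph{Choosing roots of polynomials smoothly},
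Israel J. Math. \textbf{105} (1998), 203--233.

\bibitem[BC19]{BC19}
C. Bordenave and B. Collins,
\emph{Eigenvalues of random lifts and polynomials of random permutation matrices},
Ann. of Math. (2) \textbf{190} (2019), 811--875.

\bibitem[Bor20]{Bor20}
C. Bordenave,
\emph{A new proof of Friedman's second eigenvalue theorem and its extension to random lifts},
Ann. Sci. \'Ec. Norm. Sup\'er. (4) \textbf{53} (2020), 1393--1439.

\bibitem[CCN26]{CCN26}
Y. Cardin, B. Collins and M. Nagatsu,
\emph{Moments of centered monomials in random permutation matrices},
arXiv:2612.13224 (2026).

\bibitem[CN26]{CN26}
B. Collins and M. Nagatsu,
\emph{Weingarten calculus for centered random permutation matrices},
Algebr. Comb. \textbf{9} (2026), 465--479. Numbering as in arXiv:2503.18453.

\bibitem[God81]{God81}
C. D. Godsil,
\emph{Hermite polynomials and a duality relation for matchings polynomials},
Combinatorica \textbf{1} (1981), 257--262.

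\bibitem[Hay56]{Hay56}
W. K. Hayman,
\emph{A generalisation of Stirling's formula},
J. Reine Angew. Math. \textbf{196} (1956), 67--95.

\bibitem[HL72]{HL72}
O. J. Heilmann and E. H. Lieb,
\emph{Theory of monomer-dimer systems},
Comm. Math. Phys. \textbf{25} (1972), 190--232.

\bibitem[JR80]{JR80}
S. A. Joni and G.-C. Rota,
\emph{A vector space analog of permutations with restricted position},
J. Combin. Theory Ser. A \textbf{29} (1980), 59--73.

\bibitem[Tem15]{Tem15}
N. M. Temme,
\emph{Asymptotic methods for integrals},
World Scientific, 2015.

\end{thebibliography}

\end{document}
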